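# Sampling Noise Lengthens Mamba's Memory: Polynomial-Time Learning of Long-Range Dependencies Where Gradient Descent Needs Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrence that forgets at a constant rate receives an exponentially small gradient from a dependency of range $D$. Existing bounds for training Mamba's gate on such dependencies are accordingly exponential in $D$. We show that stochastic gradient descent (SGD) overcomes this barrier. We study a one-layer Mamba block with an input-dependent gate and a linear head, trained by constant-step SGD without injected noise. For every data distribution, as long as the label signal is negligible, sampling noise closes the gates, and the memory length grows as the square root of the training time, up to a logarithm. Using this mechanism, we prove that SGD learns locality-structured data with polynomially many samples and iterations, even when no sequence contains a short gap. Population gradient descent from the same initialization needs $e^{\Omega(D)}$ iterations. So does SGD if the input gate is decoupled from the forget gate, because the noise then pushes the gates open. The proofs rest on a monotonicity inequality for the selective recurrence that holds for every token sequence.

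## 1 Introduction

Long-range dependencies are hard to learn by gradient methods because their contribution to the gradient decays exponentially with the range (Bengio et al., 1994). Mamba (Gu & Dao, 2023) can represent a long memory by closing an input-dependent gate. However, the signal that would tell the gate to close has to pass through the memory that is not yet there.

Recent theory makes this difficulty quantitative. Shandirasegaran et al. (2026) analyze full-batch gradient descent (GD) for a one-layer Mamba on *locality-structured data*, where the label says which of two pairs of tokens is closer together. If the closer pair is $D$ positions apart, their guarantee asks for at least order $2^D$ iterations and $4^D$ samples. Tong et al. (2026) find a similar exponential delay in a retrieval task. Two questions follow:

- *Is the exponential cost a property of Mamba, or of the noiseless dynamics used to analyze it?*
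- *What can train the gate before the labels have any appreciable effect on it?*

**Contributions of this paper.** We answer both questions for the Mamba block of Shandirasegaran et al., starting from their gate initialization.

**First,** we determine how SGD moves the gate while the label signal vanishes, with no assumption on the data distribution. The gate of every token that occurs in the data closes at rate $t^{-1/2}$, up to a logarithm. Consequently SGD leaves the plateau in polynomial time whenever the label is correlated with a pattern $k\ldots j\ldots k$, however far apart its three tokens are.

**Second,** we prove that SGD with constant step sizes reaches risk $\varepsilon$ on locality-structured data in polynomial time and with polynomially many samples. It needs no curriculum, short gaps or long-memory initialization. In this theorem the two discriminative tokens share a gate logit. Without sharing, we show that SGD finds features that separate the classes with an inverse-polynomial margin.

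**Third,** we prove two exponential lower bounds on the same data. One removes the sampling noise. The other keeps the noise and removes Mamba's coupling between its input and forget gates.

### 1.1 Related Work

**Long-range learning in recurrent models.** Exponential slowdowns of noiseless training are known for linear recurrent networks (Li et al., 2021; Emami et al., 2021). For reduced dynamics of a model with a global gate, Tong et al. (2026) obtain the escape time $\Theta(1/(\alpha_0\log(1/\alpha_0)))$, where the initial retention $\alpha_0$ is exponentially small in the distance. The usual remedy is to initialize with a long memory (Tallec & Ollivier, 2018), which requires knowing the range. Zucchet & Orvieto (2024) show that input normalization controls the sensitivity of long memories.

**Implicit bias of SGD noise.** It is known that gradient noise produces a slow drift toward a smaller Hessian trace (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022), and we take this idea from those works. HaoChen et al. (2021) and Zhang et al. (2026) show that label noise shrinks weights in quadratic and two-layer linear models. Abbe et al. (2021) separate small-batch from large-batch learning with specially constructed networks.

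**Noise and time scales.** Closest in theme is Livi (2026), who postulates a coarse-grained process in which heavy-tailed fluctuations sustain long time scales against a restoring drift. Here the noise is bounded, the drift itself lengthens the memory, and we derive it from the SGD updates.

## 2 Preliminaries

**Mamba.** Let $\sigma$ be the sigmoid. For tokens $x_1,\dots,x_L\in\mathbb R^d$ and a gating vector $w_\Delta$, put $p_l=\sigma(w_\Delta^\top x_l)$. With identity projections $W_B=W_C=I$, the block of Shandirasegaran et al. (2026) is
$$H_l=(1-p_l)H_{l-1}+p_l\,x_lx_l^\top,\qquad H_0=0,\qquad y_l=H_l^\top x_l. \tag{1}$$
The *retention* from position $i$ to position $l\ge i$ is $K_{il}=\prod_{i<m\le l}(1-p_m)$. Small, or *closed*, gates give a memory of length about $1/p$.

**The uncoupled block.** In (1) the same $p_l$ controls writing and forgetting, as a result of Mamba's discretization. For comparison, the *uncoupled block* replaces $p_lx_lx_l^\top$ by $x_lx_l^\top/L$ and keeps the forget gate. This is the form of gated linear attention (Yang et al., 2024), normalized to have bounded output.

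## 3 Problem Formulation

Let $L,d\ge2$, and let $o_1,\dots,o_d$ be an orthonormal basis, in which we write all vectors. A sample from the distribution $\mathcal D$ is a sequence $X=(o_{k_1},\dots,o_{k_L})$ with a label $z\in\{\pm1\}$. Write $w_k=\langle w_\Delta,o_k\rangle$ and $\sigma_k=\sigma(w_k)$. The pooled output $\Phi(X;w)=\frac1L\sum_l y_l$ has coordinates
$$\Phi_k=\frac{\sigma_k}{L}\sum_{i\le l:\ k_i=k_l=k}K_{il}. \tag{2}$$
For the uncoupled block, the factor $\sigma_k$ becomes $1/L$.

The model is $F(X)=\langle a,\Phi(X;w)\rangle$. Each $y_l$ is a nonnegative multiple of $o_{k_l}$, so the pooled ReLU head of Shandirasegaran et al. also computes a function of this form. We train the coefficients $a$ directly.

**Model Training.** We use the logistic loss and one fresh sample $(X_t,z_t)$ per iteration. The head has step size $\eta$ and weight decay $\lambda$. The gate has step size $\mu\eta$, with $0<\mu\le1$, and no weight decay. From $a_0=0$ and $w_0=0$,
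$$a_{t+1}=(1-\eta\lambda)a_t+\eta g_t\Phi_t,\qquad w_{t+1}=w_t+\mu\eta\,g_t(\nabla\Phi_t)^\top a_t. \tag{3}$$
Here $\Phi_t=\Phi(X_t;w_t)$, $F_t=\langle a_t,\Phi_t\rangle$, and
$$g_t=z_t\,\sigma(-z_tF_t)=\tfrac12z_t-\tfrac12\tanh(F_t/2).$$
*Population GD* replaces both updates by their means over $\mathcal D$.

**Generalization.** The risk is $f(a,w)=\mathbb E\log(1+e^{-zF(X)})$. The classification error is at most $f/\log2$.

**The plateau.** The labels enter the mean update only through $b(w)=\mathbb E[z\Phi(X;w)]$ and its Jacobian. Define the *label signal* and the *exit time* from the plateau by
$$\beta(w)=\|b(w)\|+\|\nabla b(w)\|_F,\qquad \tau=\min\{t:\beta(w_t)>\eta\}.$$
Convexity of the loss gives
$$f(a,w)\ge\log2-\tfrac12\|a\|\,\beta(w). \tag{4}$$

## 4 Theoretical Results

Throughout, $C$ is a sufficiently large absolute constant, and $C'$ is an absolute constant that is large compared with $C$.

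**Table 1: Main notation**

| Symbol | Meaning |
|---|---|
| $\rho_k$ | Expected fraction of tokens equal to $o_k$ |
| $R(w)=\mathbb E\lVert\Phi(X;w)\rVert^2$ | Feature energy |
| $V(w)=\sum_k(w_k+e^{w_k}/2)$ | Lyapunov function |
| $u=\nabla V,\ \ \partial_u=\sum_ku_k\partial_k$ | Its gradient, and the derivative in $w$ along it |

### 4.1 Key Takeaways and Insights of the Findings

**(T1). A vanishing gradient does not freeze the gate.** On the plateau the head fluctuates around zero. These fluctuations move the gate down the gradient of the feature energy $R$, which does not involve the labels.

**(T2). In Mamba, this drift always leads to a long memory.** A Mamba gate that writes less also forgets less. The function $R$ has no critical point for any data distribution, and descending it closes the gates. Without the coupling, the only way to lower $R$ is to forget faster.

**(T3). On locality-structured data, noise and signal cooperate.** While the memory is too short, both forces decrease $V$. Training therefore cannot stall when the signal takes over from the noise.

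### 4.2 Data Model

**Long-range labels.** We say that $\mathcal D$ has *range at least $D$* if, for every word of length at most $D$, the number $Y$ of its contiguous occurrences in $X$ satisfies $\mathbb E[zY]=0$.

**Locality-structured data.** Call $o_+=o_1$ and $o_-=o_2$ *markers*, and call $o_3,\dots,o_d$ *fillers*. A *background* consists of a close pair of positions, a disjoint far pair, and a filler at every other position. It is drawn from an arbitrary distribution. The label is uniform and independent of the background. The close pair receives $o_z$ and the far pair receives $o_{-z}$.

Group the two markers into one class $*$. For $k\in\{*,3,\dots,d\}$, let $n_k$ count the tokens of class $k$ in $(i,l]$, where $i<l$ is the close pair. Define $n'_k$ in the same way for the far pair. We use two conditions, with a fixed vector $\bar n\ge0$ and a fixed $\kappa\ge1$:

- **(L1)** $n'\ge n$ coordinatewise, and $n'\ne n$.
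- **(L2)** $\bar n\le n\le\kappa\bar n$ coordinatewise.

The first says that the far gap is longer. The second says that the close gaps of different samples are comparable.

**The standard instance.** Here the fillers are independent and uniform. The four markers lie in $[D,L-D+1]$ and are at least $D$ apart. The close pair encloses no marker and between $D$ and $2D$ fillers. The far pair encloses at least $4D$ fillers. Subject to these constraints the positions have any distribution, and $D$ can be a constant fraction of $L$. This instance has range at least $D$, and it satisfies (L1) and (L2) with $\kappa=6$ outside an event of probability $3Ld\,e^{-\Omega(D/d)}$ (Lemma C.1).

### 4.3 Formal Theoretical Results

#### 4.3.1 Theoretical Results for Arbitrary Data

The first lemma describes the architecture, and the second describes the optimizer.

**Lemma 4.1 (Monotonicity of the Selective Recurrence).** *For the Mamba block, every sequence $X$, every $w$ and every $k$,*
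$$\partial_u\Phi_k\ge\frac{\Phi_k}{2L}.$$
*Hence $\partial_uR\ge R/L$ for every distribution.*

**Lemma 4.2 (Drift of the Gate on the Plateau).** *Let $0<\lambda\le1$, $\eta\le(\lambda/(Ld))^C$, $T\ge1$ and $\zeta=dL\sqrt\lambda$. For either block and any distribution, the following holds with probability at least $1-T^2\exp(-\eta^{-0.01})$. For all $t_1\le t_2\le\min(T,\tau)$, we have $\|a_{t_2}\|\le\eta^{0.49}$ and*
$$\Big\|w_{t_2}-w_{t_1}+\frac{\mu\eta^2}{16}\sum_{t_1\le t<t_2}\nabla R(w_t)\Big\|_\infty\le\frac\zeta2\big(1+\mu\eta^2(t_2-t_1)\big). \tag{5}$$

**Theorem 1 (Square-Root Growth of Memory).** *Let $\mathcal D$ be any distribution. Let $S\ge1$, $0<\lambda\le(LdS)^{-C}$, $\eta\le\lambda^C$ and $\mu\in[\eta,1]$. With probability at least $1-e^{-L}$, for every $t\le\tau$ with $s=\mu\eta^2t\in[1,S]$ and every $k$ with $\rho_k>0$,*
$$\frac1{2L\sqrt s}\ \le\ \sigma(w_{t,k})\ \le\ \frac6{\rho_k}\sqrt{\frac{Ld\,\log(2+L^2s)}{s}}.$$

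The memory thus keeps growing until a correlation with the label comes within reach. For $j\ne k$, let $Y_{kj}$ count the triples $i<m<l$ with $(k_i,k_m,k_l)=(k,j,k)$.

**Corollary 1 (Polynomial Escape Time).** *Suppose that $|\mathbb E[zY_{kj}]|\ge\theta$ for some $j\neq k$ and $\theta\in(0,1]$. Take $\lambda=(Ld/\theta)^{-C}$, $\eta=\lambda^C$ and $\mu=1$. Then $\tau\le\eta^{-3}$ with probability at least $1-e^{-L}$.*

**Remark 1:** Corollary 1 assumes nothing about distances or independence of the tokens. It applies when the initial signal is $e^{-\Omega(L)}$, and SGD then raises that signal to an inverse polynomial.

#### 4.3.2 Theoretical Results for Locality-Structured Data

In Lemma 4.3 and Theorem 2, the two markers share one trainable logit $w_*$. The vector $w$, and with it $V$ and $u$, is then indexed by $\{*,3,\dots,d\}$. By symmetry, population GD keeps the two marker logits equal even without this constraint.

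Let $K$ and $K'$ be the retentions across the close and far pairs. The label enters the features only through the *margin*
$$\gamma=\frac{z(\Phi_+-\Phi_-)}{\sqrt2}=\frac{\sigma_*(K-K')}{\sqrt2\,L}.$$

**Lemma 4.3 (Direction of the Signal).** *Under (L1), $\gamma>0$, and*
$$-L\sigma_k\le\partial_k\log\gamma\le2,\qquad \partial_u\log\gamma\le2-\tfrac12\sum_kn_ke^{w_k}.$$

**Theorem 2 (Generalization in Polynomial Time).** *Let $\varepsilon,\delta\in(0,1)$, and set*
$$\lambda=\Big(\frac{Ld\,e^\kappa}{\varepsilon\delta}\Big)^{-C},\qquad\mu=\lambda^5,\qquad\eta=\lambda^C.$$
*Consider locality-structured data satisfying (L1) and (L2) outside an event of probability at most $\eta^4$. Run (3) with a shared marker logit. With probability at least $1-\delta$, there is an iteration $t\le\eta^{-3}$ with*
$$f(a_t,w_t)\le\varepsilon.$$

**Remark 2:** For the standard instance with $D\ge C'd\log(L/(\varepsilon\delta))$, the numbers of samples and iterations are $(L/(\varepsilon\delta))^{O(1)}$. The hyperparameters do not depend on $D$.

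For an unconstrained gate, SGD still produces features on which the task is linearly separable.

**Corollary 2 (Unconstrained Gate).** *Take the standard instance with $D\ge C'd\log L$. Run (3) with $d$ free logits, $\lambda=(Ld)^{-C}$, $\eta=\lambda^C$ and $\mu=1$. With probability at least $1-e^{-L}$, we have $\tau\le\eta^{-3}$, and some unit vector $a^\circ$ satisfies*
$$\Pr_{\mathcal D}\big[z\langle a^\circ,\Phi(X;w_\tau)\rangle\ge L^{-C'}\big]\ge1-\eta^4.$$

#### 4.3.3 Lower Bounds

**Theorem 3 (Exponential Time without Noise or without Coupling).** *Both statements hold with or without a shared marker logit. Put $\beta_0=L^2e^{-0.3D}$.*

*(a) Let $\mathcal D$ have range at least $D$. Run population GD on the Mamba block with any $\eta,\mu\le1$ and $\lambda\in[0,1/2]$, from $w_0=0$ and $\|a_0\|\le\lambda/(2L)$. Then $f(a_t,w_t)\ge\log2-\beta_0$ for all $t\le e^{D/10}/L^2$.*

*(b) Take the standard instance with $D\ge24$. Run SGD on the uncoupled block with $0<\lambda\le(Ld)^{-C}$ and $\beta_0\le\eta\le\lambda^C$. With probability at least $1-e^{-L}$, $f(a_t,w_t)\ge\log2-\beta_0$ for all $t\le e^L$.*

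*In both cases $\beta(w_t)\le\beta_0$ throughout.*

**Remark 3:** The hyperparameters and data of Remark 2 meet the conditions of both parts. So averaging the gradients, or removing the input gate, changes a polynomial training time into an exponential one. By (4), refitting the head does not help unless its norm is exponentially large. These bounds concern the risk and the margin, and they do not constrain the sign of an exponentially small output.

### 4.4 Technical Novelty and Challenges

**Differences with Existing Works.** Previous analyses of Mamba's gate follow the mean gradient, which is exponentially small here. We follow a term of second order in the step size, which is only polynomially small. The literature on implicit bias suggests the form of this term, since $R/4$ is the Hessian trace at $a=0$. It does not say where the drift leads in a recurrence, or how long it takes.

**Technical Challenges.** Individual gates can move the wrong way, because opening the gate of a rare token erases the state of frequent tokens and can lower $R$. Lemma 4.1 finds one direction in which all these effects have the right total sign. Its proof expresses $\Phi_k$ through the number of runs in a random subsequence.

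A second difficulty is that $\mathbb E[\Phi\Phi^\top]$ can have exponentially small eigenvalues. Lemma 4.2 needs no spectral assumption: directions with little variance exert little force on the gate.

## 5 Conclusion

For a one-layer Mamba, an exponentially vanishing gradient does not imply an exponential training time. Sampling noise and the coupled gates together lengthen the memory on every data distribution until a label signal appears. On locality-structured data this gives polynomial-time learning, and removing either ingredient restores the exponential barrier.

The results have limitations. Our setting differs from that of Shandirasegaran et al. (2026) in using noise-free tokens, the logistic loss, and a linear head with small weight decay. As in their theorems, the projections are frozen. The polynomial degrees are large, and Theorem 2 concerns the best iterate. Theorem 1 says nothing after the plateau ends, so it does not cover tasks in which a short-range shortcut is found first. We report no experiments.

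## Appendix A: Notations and Proof Sketch

**Notations.** We write $\Delta x_t=x_{t+1}-x_t$, and $\mathbb E_t$ for expectation given the samples before iteration $t$. We put $r=\eta^{0.49}$. In the appendices, $O(\cdot)$ hides a fixed power of $Ld/\lambda$, independent of $C$. Since $\eta\le(\lambda/(Ld))^C$, any fixed positive power of $\eta$ absorbs such a factor. The value of $C$ may be enlarged from one statement to the next.

**Proof sketch.** Lemma 4.2 reduces SGD on the plateau to an inexact descent on $R$. By Lemma 4.1, $V$ then falls at a rate proportional to at least $R$. On the other hand, $V$ can fall only logarithmically in time, because closed gates move slowly. So $R$ must decay, which gives Theorem 1. For Theorem 2 we repeat the argument with a clock that counts the contributions of both noise and signal. Once the memory is long, the head solves a convex problem. The lemmas are proved in Appendix E.

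## Appendix B: Arbitrary Data

### B.1 Useful Lemmas

Lemmas B.1, B.2 and 4.2 hold for both blocks, with or without a shared logit.

**Lemma B.1.** *We have $\|\Phi\|\le1$ and $\|\nabla\Phi\|\le L$, and $\nabla\Phi$ is $L$-Lipschitz in $w$. In particular, (3) keeps $\|a_t\|\le1/\lambda$. For the Mamba block, $\partial_kR\le2L^2\sigma_k^2$.*

**Lemma B.2.** *If $\mathcal D$ has range at least $D$, then $\beta(w)\le L^2\max_i\mathbb E\,K_{i,i+D}$.*

The next lemma is deterministic.

**Lemma B.3.** *Let $S\ge1$, $B=10dL^2S$ and $\xi\le(LdS)^{-C}$. Let $w_0=0$ and $0=s_0\le\dots\le s_T\le S$, with $\Delta s_t\le\xi$. Suppose that*
$$\Big\|w_t-\sum_{t'<t}\Delta s_{t'}\,v_{t'}\Big\|_\infty\le\xi\qquad(t\le T),$$
*where, for $t<T$,*
$$\|v_t\|_\infty\le L,\qquad\langle u(w_t),v_t\rangle\le0,\qquad v_{t,k}\ge-L^2\sigma(w_{t,k}).$$
*Then $e^{-w_{t,k}}\le2+L^2s_t$ and $e^{|w_{t,k}|}\le B$ for all $t\le T$. Moreover, for $\psi\in\{e^{-w_k},e^{-2w_k},V,R\}$ and $t_1\le t_2\le T$,*
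$$\Big|\psi(w_{t_2})-\psi(w_{t_1})-\sum_{t_1\le t<t_2}\Delta s_t\langle\nabla\psi(w_t),v_t\rangle\Big|\le\frac1S. \tag{6}$$

### B.2 Proof of Convergence

**Proof of Theorem 1.** Apply Lemma 4.2 with horizon $\lfloor S/(\mu\eta^2)\rfloor\le\eta^{-4}$. It fails with probability at most $e^{-L}$. Up to this horizon or $\tau$, whichever comes first, Lemma B.3 applies with
$$s_t=\mu\eta^2t,\qquad v_t=-\nabla R(w_t)/16,\qquad\xi=2\zeta S.$$
Its conditions on $v_t$ follow from Lemmas B.1 and 4.1. Fix $t$ as in the theorem, and put $\ell=\log(2+L^2s)$.

*(S1) Lower bound.* Lemma B.1 gives $\langle\nabla e^{-2w_k},v\rangle\le\frac14L^2e^{-2w_k}\sigma_k^2\le L^2$. By (6), $e^{-2w_{t,k}}\le2+L^2s$. Hence $\sigma(w_{t,k})\ge1/(2L\sqrt s)$.

*(S2) Upper bound.* We have $V(0)=d/2$ and $V(w_t)\ge-d\ell$. Lemma 4.1 and (6) with $\psi=V$ give
$$\frac1{16L}\sum_{t'<t}\Delta s_{t'}R(w_{t'})\le\frac d2+1+d\ell.$$
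With $\psi=R$, (6) gives $R(w_t)\le R(w_{t'})+1/S$ for all $t'\le t$. Therefore
$$sR(w_t)\le1+16L(d/2+1+d\ell)\le36Ld\ell.$$
The diagonal terms of (2) give $R\ge(\mathbb E\Phi_k)^2\ge\rho_k^2\sigma_k^2$, and the bound follows. ∎

**Proof of Corollary 1.** Choose $S\ge2$ to be a fixed power of $Ld/\theta$, large enough that
$$6Ld\sqrt{2Ld\log(2+L^2S)/S}\le\theta/(2L^3).$$
Let $t=\lfloor S/\eta^2\rfloor\le\eta^{-3}$. Suppose that $\tau>t$ and that the event of Theorem 1 holds. Then at $w_t$,
$$\mathbb E\sum_lp_l=L\sum_{k'}\rho_{k'}\sigma_{k'}\le\theta/(2L^3).$$
Differentiating (2) gives $\partial_j\Phi_k=-\frac{\sigma_k\sigma_j}{L}\sum K_{il}$, where the sum runs over the triples counted by $Y_{kj}$. There are at most $L^3$ triples, and $0\le1-K_{il}\le\sum_mp_m$. Hence
$$|\partial_jb_k(w_t)|\ge\frac{\sigma_k\sigma_j}{L}\cdot\frac\theta2\ge\frac{\theta}{8L^3S}>\eta.$$
This contradicts $\tau>t$. So $\tau\le t$, and Lemma B.3 also gives $e^{|w_{\tau,k}|}\le B$ for all $k$. ∎

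## Appendix C: Locality-Structured Data

### C.1 Useful Lemmas

For the standard instance, put $\bar m=D/(2(d-2))$. Call a background *regular* if, for every filler $j$, any $D$ consecutive positions contain at least $\bar m$ copies of $j$, and $n_j\le6\bar m<n'_j$.

**Lemma C.1.** *The standard instance has range at least $D$. Regular backgrounds satisfy (L1) and (L2) with $\kappa=6$. For $D\ge4$, a background is irregular with probability at most $3Ld\,e^{-cD/d}$, where $c>0$ is an absolute constant.*

Now assume a shared marker logit, and let $\bar o=(o_+-o_-)/\sqrt2$. Decompose
$$\Phi=z\gamma\,\bar o+\Psi,\qquad a=\alpha\,\bar o+a',\qquad\Psi,a'\perp\bar o.$$
Both $\gamma$ and $\Psi$ depend only on $w$ and the background. In an orthonormal basis, the coordinates of $\Psi$ are $\Psi_*=(\Phi_++\Phi_-)/\sqrt2$ and $\Psi_j=\Phi_j$ for $j\ge3$. By Lemma 4.1 and the proof of Lemma B.1, the function $R'=\mathbb E\|\Psi\|^2$ satisfies
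$$\partial_uR'\ge R'/L,\qquad\partial_kR'\le2L^2\sigma_k^2,\qquad\|\nabla R'\|\le2L. \tag{7}$$

Suppose that (L1) always holds. Then $\alpha_{t+1}=(1-\eta\lambda)\alpha_t+\eta|g_t|\gamma_t$, so $\alpha_t\ge0$. Put $\nu_t=\eta|g_t|\alpha_t\gamma_t\ge0$. Define a clock and a velocity by $s_0=0$ and
$$\Delta s_t=\mu(\eta^2+\nu_t),\qquad v_t=\frac{-\frac{\eta^2}{16}\nabla R'(w_t)+\nu_t\nabla\log\gamma_t}{\eta^2+\nu_t}. \tag{8}$$
The next lemma remains valid after the plateau ends.

**Lemma C.2.** *Under the step-size conditions of Lemma 4.2, with probability at least $1-T^2\exp(-\eta^{-0.01})$,*
$$\Big\|w_t-\sum_{t'<t}\Delta s_{t'}\,v_{t'}\Big\|_\infty\le\zeta(1+s_t)\qquad\text{for all }t\le T.$$

### C.2 Proof of Convergence

**Proof of Theorem 2.**

*(S1) Removing the exceptional event.* Condition the background on (L1) and (L2). The first $\eta^{-3}$ samples from the original and conditioned distributions can be coupled to agree with probability at least $1-\eta$. The loss is at most $1+1/\lambda$, so the two risks differ by at most $2\eta^4/\lambda\le\varepsilon/2$. We may therefore assume that (L1) and (L2) always hold, and aim for risk $\varepsilon/2$.

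*(S2) The memory becomes long.* Choose $S$ to be a fixed power of $Ld$ with
$$S-1>16L^5\big(d/2+1+d\log(2+L^2S)\big). \tag{9}$$
Let $t_*$ be the first time at which $\sum_k\bar n_ke^{w_{t,k}}<6$ or $s_t\ge S-1$. Then $t_*\le T_1=\lceil S/(\mu\eta^2)\rceil$. We work on the event of Lemma C.2 with $T=T_1$.

Let $t<t_*$. By Lemma 4.3 and (L2), $\partial_u\log\gamma_t\le-1$. Since $\sum_k\bar n_k\le L$, some $k$ with $\bar n_k>0$ has $e^{w_{t,k}}\ge6/L$, and so $\sigma_k\ge1/L$. This class occurs in every sequence. Thus $\Psi_k\ge L^{-2}$ and $R'\ge L^{-4}$. By (7) and (8),
$$\langle u(w_t),v_t\rangle\le-\frac1{16L^5}.$$

The other conditions of Lemma B.3 hold up to $t_*$ with $\xi=2\zeta S$. This follows from (7), Lemma 4.3, and $\Delta s_t\le\eta^2+\eta/\lambda\le\xi$. That lemma gives
$$-d\log(2+L^2S)\le V(w_{t_*})\le\frac d2+1-\frac{s_{t_*}}{16L^5}.$$
By (9), $s_{t_*}<S-1$. Hence
$$\sum_k\bar n_ke^{w_{t_*,k}}<6,\qquad e^{|w_{t_*,k}|}\le B\quad\text{for all }k. \tag{10}$$

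*(S3) The margin is inverse polynomial.* Under (10), every background has $K\ge\exp(-\sum_kn_ke^{w_k})\ge e^{-6\kappa}$. By (L1), $1-K'/K\ge\min_k\sigma_k\ge1/(2B)$. Therefore
$$\gamma\ge\gamma_0:=\frac{e^{-6\kappa}}{6LB^2}\ge\lambda^{1/8}.$$
During the next $T_2=\lceil1/(\eta\lambda^3)\rceil$ iterations, $w$ moves by at most $T_2\mu\eta L/\lambda\le2L\lambda$. Since $\gamma$ is $L$-Lipschitz, it stays above $\gamma_0/2$ for every background.

*(S4) Derivation of the generalization bound.* The head update is a gradient step on the convex function
$$\ell_t(a)=\log(1+e^{-z_t\langle a,\Phi_t\rangle})+\tfrac\lambda2\|a\|^2,$$
and $\|\nabla\ell_t(a_t)\|\le2$. Let $a^\circ=\lambda^{-1/4}\bar o$. During these $T_2$ iterations,
$$\ell_t(a^\circ)\le\exp(-\lambda^{-1/8}/2)+\sqrt\lambda/2\le\sqrt\lambda.$$
As in Zinkevich (2003), convexity gives
$$2\eta\big(\ell_t(a_t)-\ell_t(a^\circ)\big)\le\|a_t-a^\circ\|^2-\|a_{t+1}-a^\circ\|^2+4\eta^2.$$
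Summing, and using $\|a_{t_*}-a^\circ\|\le2/\lambda$, we obtain
$$\frac1{T_2}\sum_{t_*\le t<t_*+T_2}\ell_t(a_t)\le\sqrt\lambda+2\lambda+2\eta\le5\sqrt\lambda.$$

The time $t_*$ is a bounded stopping time, and (10) is determined by the history up to it. Also $\mathbb E_t\ell_t(a_t)\ge f(a_t,w_t)$. Conditionally on any history satisfying (10), the average risk over these iterations therefore has expectation at most $5\sqrt\lambda$. By Markov's inequality it exceeds $\varepsilon/2$ with probability at most $10\sqrt\lambda/\varepsilon$. The three failure probabilities sum to at most $\delta$, and $T_1+T_2\le\eta^{-3}$. ∎

**Proof of Corollary 2.** Note that $d\le D\le L$. For a filler $j$, we have $\mathbb E[zY_{+j}]=\frac12\mathbb E[n_j-n'_j]\le-1$. The proof of Corollary 1 with $\theta=1$ gives $\tau\le\eta^{-3}$ and $e^{|w_{\tau,k}|}\le B$. We evaluate all quantities at $w_\tau$.

Let $q=\prod_{j\ge3}(1-\sigma_j)$. By Lemma C.1, irregular backgrounds have probability at most $\eta^4$. Lemma B.2 then gives $\eta<L^2(q^{\bar m}+\eta^4)$. Hence
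$$P:=q^{\lfloor6\bar m\rfloor}\ge\big(\eta/(2L^2)\big)^6.$$

Let $q_\pm=1-\sigma_\pm$, and let $K_\pm$ be the retention between the two copies of $o_\pm$. On a regular background, $K_\pm\ge q_\pm P$ if $z=\pm1$, and $K_\pm\le q_\pm Pq$ otherwise. Put $\bar P=P(1+q)/2$. Let $a$ have coordinates $a_\pm=\pm L/(\sigma_\pm(2+q_\pm\bar P))$ and zeros elsewhere. Since $\Phi_\pm=\sigma_\pm(2+K_\pm)/L$,
$$z\langle a,\Phi\rangle=z\Big(\frac{K_+-q_+\bar P}{2+q_+\bar P}-\frac{K_--q_-\bar P}{2+q_-\bar P}\Big)\ge\frac{(q_++q_-)P(1-q)}6\ge\frac P{12B^2}.$$
As $\|a\|\le2LB$, the vector $a/\|a\|$ has the stated margin. ∎

## Appendix D: Lower Bounds

**Proof of Theorem 3(a).** While $\|w_t\|\le1$, Lemma B.2 gives $\beta(w_t)\le L^2\sigma(1)^D\le\beta_0$. The head update is
$$a_{t+1}=\big((1-\eta\lambda)I-\eta M_t\big)a_t+\tfrac\eta2b(w_t),\qquad M_t=\mathbb E\Big[\frac{\tanh(F/2)}{2F}\Phi\Phi^\top\Big],$$
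with $0\preceq M_t\preceq I/4$. Hence $\|a_t\|\le(1-\eta\lambda)^t\|a_0\|+t\beta_0$. Since $\|\Delta w_t\|\le\eta L\|a_t\|$, induction gives
$$\|w_t\|\le\tfrac12+\tfrac12Lt^2\beta_0\le1\qquad\text{for }t\le e^{D/10}/L^2.$$
For these $t$ we have $\|a_t\|\le2$, and (4) completes the proof. ∎

**Proof of Theorem 3(b).** Any $D$ consecutive positions contain at least $D-1$ fillers. If all filler logits are at least $-1$, Lemma B.2 therefore gives $\beta\le L^2\sigma(1)^{D-1}\le\beta_0\le\eta$.

In the uncoupled block, every $\Phi_k$ is nonnegative and nonincreasing in every logit. For a filler $j$, the word $jj$ occurs with probability at least $d^{-2}$. When it occurs, $\Phi_j\ge L^{-2}$ and $\partial_j\Phi_j\le-L^{-2}\sigma_j(1-\sigma_j)$. Thus
$$\partial_jR\le-\frac1{3d^2L^4}\qquad\text{whenever }|w_j|\le1.$$

Apply Lemma 4.2 with $T=\lfloor e^L\rfloor$. It fails with probability at most $e^{-L}$. On its event, suppose that $t_2\le T$ is the first time at which some filler logit $w_j$ is below $-1$. Then $t_2\le\tau$. Let $t_1$ be the last earlier time with $w_{t_1,j}\ge0$. Each step has size at most $\eta L/\lambda\le1$, so $|w_{t,j}|\le1$ for $t_1\le t<t_2$. With $s=\mu\eta^2(t_2-t_1)$, (5) gives
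$$w_{t_2,j}\ge\frac s{48d^2L^4}-\frac\zeta2(1+s)>-1,$$
a contradiction. So $\beta(w_t)\le\beta_0$ and $\|a_t\|\le1$ for all $t\le T$, and (4) applies. ∎

## Appendix E: Proof of Lemmas

### E.1 Proof of Lemma 4.1

Fix $X$ and $k$, and let $\chi_l=\mathbf 1\{k_l=k\}$. Form a random subsequence by keeping each position $l$ independently with probability $p_l$. Let $h_l$ be the probability that the last kept position in $[1,l]$ exists and has type $k$. Let $h'_l$ be the same probability for the first kept position in $[l,L]$. Set $h_0=h'_{L+1}=0$ and
$$e_l=\chi_l-h_{l-1},\qquad e'_l=\chi_l-h'_{l+1}.$$
Then $h_l=h_{l-1}+p_le_l$ and $h'_l=h'_{l+1}+p_le'_l$. By (2), $L\Phi_k=\sum_l\chi_lh_l$.

Let $N$ be the expected number of maximal runs of type $k$ in the subsequence. Counting runs by their first elements, or by their last elements, gives
$$N=\sum_lp_l\chi_le_l=\sum_lp_l\chi_le'_l.$$
If $\chi_l=1$, then $1-h_l=(1-p_l)e_l=e^{-w_k}p_le_l$. Hence
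$$L\Phi_k=\sum_l\chi_l-e^{-w_k}N. \tag{11}$$

Regard $N$ as a multi-affine function of $p_1,\dots,p_L$. Inserting a token of type $k$ adds a run exactly when neither kept neighbor has type $k$. Inserting another token adds a run exactly when both kept neighbors have type $k$. In all other cases the count is unchanged. The two sides are independent, so $\partial N/\partial p_l=e_le'_l$.

Next,
$$h_l^2-h_{l-1}^2=2p_l\chi_le_l-p_l(2-p_l)e_l^2.$$
Summing over $l$ gives $\sum_lp_l(1-p_l/2)e_l^2=N-h_L^2/2\le N$. The same bound holds for $e'$. The direction $u$ satisfies $\partial_up_l=p_l(1-p_l/2)$. By Cauchy–Schwarz,
$$\partial_uN=\sum_lp_l(1-p_l/2)\,e_le'_l\le N.$$
Differentiating (11) now gives
$$L\,\partial_u\Phi_k=e^{-w_k}(u_kN-\partial_uN)\ge e^{-w_k}(u_k-1)N=N/2.$$
Finally, $N$ is at least the probability that some token of type $k$ is kept. This probability is at least every $h_l$, so $N\ge\Phi_k$. ∎

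### E.2 Proof of Lemma B.1

Let $I_l$ indicate that position $l$ is kept in the subsequence above. For both blocks, $\Phi=\mathbb E\,\varphi(I)$, where $\varphi$ does not depend on $w$ and $\|\varphi\|_1\le1$:

- For Mamba, $L\varphi_k$ counts the positions $l$ of type $k$ for which the last kept position in $[1,l]$ has type $k$.
- For the uncoupled block, $L^2\varphi_k$ counts the pairs $i\le l$ of type $k$ with nothing kept in $(i,l]$.

For a unit vector $v$, the variable $Z_v=\sum_lv_{k_l}(I_l-p_l)$ has mean zero and variance at most $L/4$. Differentiating the law of $I$ gives
$$\partial_v\Phi=\mathbb E[\varphi Z_v],\qquad\partial_v\partial_{v'}\Phi=\mathbb E\big[\varphi\,(Z_vZ_{v'}-\mathbb EZ_vZ_{v'})\big].$$
Both have norm at most $L$. The bound on $a_t$ follows from $\|a_{t+1}\|\le(1-\eta\lambda)\|a_t\|+\eta$.

Every $K_{il}$ is nonincreasing in every logit. So (2) gives $\partial_k\Phi_j\le0$ for $j\ne k$, and $\partial_k\Phi_k\le\Phi_k\le L\sigma_k$. Hence $\partial_kR\le2L^2\sigma_k^2$. For a shared logit, use $\partial_*\Phi_\pm\le\Phi_\pm$ and $\Phi_++\Phi_-\le L\sigma_*$. ∎

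### E.3 Proof of Lemma 4.2

*(S1) The head stays small.* Since $g_tF_t\le z_tF_t/2$,
$$\|a_{t+1}\|^2\le(1-\eta\lambda)\|a_t\|^2+\eta Z_t+\eta^2, \tag{12}$$
where $Z_t=(1-\eta\lambda)z_tF_t$. We use only two properties: $|Z_t|\le2\|a_t\|$, and $\mathbb E_tZ_t\le\eta/\lambda$ for $t<\tau$.

Let $W_t=\exp(\lambda\|a_t\|^2/(4\eta))$. Hoeffding's lemma gives $\mathbb E_te^{\lambda Z_t/4}\le\exp(\eta/4+\lambda^2\|a_t\|^2/8)$. Hence, for $t<\tau$,
$$\mathbb E_tW_{t+1}\le e^{\eta/2}\,W_t^{1-\eta\lambda/2}.$$
By Jensen's inequality and induction, $\mathbb E[W_t\mathbf 1\{t\le\tau\}]\le e^{1/\lambda}$. Therefore
$$\Pr[t\le\tau,\ \|a_t\|>r]\le\exp\big(1/\lambda-\lambda\eta^{-0.02}/4\big). \tag{13}$$

*(S2) One-step moments.* Fix a gate coordinate $j$, and let $G(w)=\mathbb E[\Phi\Phi^\top]$. Suppose that $t<\tau$ and $\|a_t\|\le r$, and drop the index $t$. Then $g=z/2-F/4+O(r^3)$ and $\beta(w)\le\eta\le r^2$. The following estimates thus hold with $\omega=r$:
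$$\begin{aligned}
\mathbb E_t[g\langle a,\partial_j\Phi\rangle]&=-\tfrac18a^\top(\partial_jG)a+O(r^2\omega),&\qquad\mathbb E_t[g\Phi]&=-\tfrac14Ga+O(r\omega),\\
\mathbb E_t[g^2\Phi\Phi^\top]&=\tfrac14G+O(\omega),&\|\Delta w\|&=O(\eta\omega).
\end{aligned} \tag{14}$$
We keep $\omega\ge r$ as a parameter for use in Lemma C.2.

*(S3) Averaging over the head.* We use a perturbed test function (Kushner, 1984). Let $M=G/4+\lambda I$, and let $A(w)$ be the symmetric solution of
$$MA+AM=\tfrac12\partial_jG. \tag{15}$$
Since $M\succeq\lambda I$, the inverse of the map $A\mapsto MA+AM$ has norm at most $1/(2\lambda)$. Together with Lemma B.1, this shows that $\|A\|=O(1)$. Subtracting (15) at two points shows that $A$ is $O(1)$-Lipschitz.

Put $Q_t=a_t^\top A(w_t)a_t$. By (14),
$$\mathbb E_t\Delta a=-\eta Ma+O(\eta r\omega),\qquad\mathbb E_t[\Delta a\,\Delta a^\top]=\tfrac{\eta^2}4G+O(\eta^2\omega).$$
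The change in $A$ contributes $O(\eta r^2\omega)$ to $\Delta Q$. Hence
$$\mathbb E_t\Delta Q=-\tfrac\eta2a^\top(\partial_jG)a+\tfrac{\eta^2}4\operatorname{tr}(AG)+O(\eta r^2\omega).$$
For $U_t=w_{t,j}/\mu-Q_t/4$, the terms quadratic in $a$ cancel:
$$\mathbb E_t\Delta U=-\tfrac{\eta^2}{16}\operatorname{tr}(AG)+O(\eta r^2\omega),\qquad|\Delta U|=O(\eta r). \tag{16}$$

*(S4) Identifying the drift.* Taking traces in (15) gives $\operatorname{tr}(AG)=\partial_jR-4\lambda\operatorname{tr}A$. Let $v$ be a unit eigenvector of $G$ with eigenvalue $x$. By (15),
$$2(x/4+\lambda)\,|v^\top Av|=\big|\mathbb E[\langle v,\Phi\rangle\langle v,\partial_j\Phi\rangle]\big|\le L\sqrt x.$$
Since $x/4+\lambda\ge\sqrt{x\lambda}$, we get $|v^\top Av|\le L/(2\sqrt\lambda)$. Summing over an eigenbasis,
$$|\operatorname{tr}(AG)-\partial_jR|\le2\zeta. \tag{17}$$

*(S5) Summation.* Apply Azuma's inequality to the martingale differences
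$$(\Delta U_t-\mathbb E_t\Delta U_t)\,\mathbf 1\{t<\tau,\ \|a_t\|\le r\}.$$
Except with probability $2dT^2\exp(-\eta^{-0.02}/2)$, their sums over all intervals $[t_1,t_2)\subseteq[0,T)$, for all $j$, are $O(\eta^{1.48}\sqrt{t_2-t_1})$. Adding (13) over $t\le T$ gives at most the stated failure probability.

On the remaining event, sum (16) and multiply by $\mu$. With $s=\mu\eta^2(t_2-t_1)$, the error in (5) has four parts:

- at most $\zeta s/8$ from (17);
- $O(\eta^{0.47})\,s$ from the remainder in (16);
- $O(\eta^{0.48})\sqrt s$ from the martingale;
- $O(r^2)$ from the endpoint values of $Q$.

Their sum is at most $\frac\zeta2(1+s)$. ∎

### E.4 Proof of Lemma C.2

The gate update splits as
$$\Delta w_t=\mu\nu_t\nabla\log\gamma_t+\Delta w^\circ_t,\qquad\Delta w_t^\circ=\mu\eta\,g_t(\nabla\Psi_t)^\top a'_t,\qquad w^\circ_0=0.$$
Also $a'_{t+1}=(1-\eta\lambda)a'_t+\eta g_t\Psi_t$. We apply the argument of E.3 to $(a',\Psi)$, with $\tau=\infty$ and $U_t=w^\circ_{t,j}/\mu-Q_t/4$. The matrices $G$ and $A$ are built from $\Psi$ and evaluated at the actual iterate $w_t$. Only (12) and (14) need to be checked.

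Let $F'=\langle a',\Psi\rangle$, so that $g=z\,\sigma(-\alpha\gamma-zF')$. Monotonicity of $\sigma$ gives $gF'\le zF'\sigma(-\alpha\gamma)$. So (12) holds with $Z=2(1-\eta\lambda)zF'\sigma(-\alpha\gamma)$. This variable is bounded by $2\|a'\|$. It has mean zero because $z$ is uniform and independent of the background.

Now let $\|a'\|\le r$ and $\omega=r+\alpha$. For a fixed background, the average of $g$ over $z$ is
$$\tfrac12\big[\sigma(-\alpha\gamma-F')-\sigma(-\alpha\gamma+F')\big]=-F'/4+O(r\omega).$$
Moreover $g^2=1/4+O(\omega)$ and $\|\Delta w\|\le\eta L\omega$. Thus (14) holds with this $\omega$, which is $O(1)$ because $\alpha\le1/\lambda$.

Compared with E.3, the only additional error is
$$O(\mu\eta r^2)\sum_{t'<t}\alpha_{t'}\le O(\mu\eta r^3)\,t+O(r)\,\mu\eta\sum_{t'<t}\alpha_{t'}^2.$$
Summing $\alpha_{t+1}^2\le(1-\eta\lambda)\alpha_t^2+2\nu_t+\eta^2$ gives $\mu\eta\lambda\sum_{t'<t}\alpha_{t'}^2\le2s_t$. The additional error is therefore $O(\eta^{0.47})s_t\le\zeta s_t/2$. Since $\mu\eta^2t\le s_t$, the lemma follows. ∎

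### E.5 Proof of Lemma 4.3

Let $m=n'-n$ and $\Pi=K/K'=\prod_k(1+e^{w_k})^{m_k}$. By (L1), $\Pi-1\ge\sum_km_ke^{w_k}>0$. Since $\gamma$ is a positive multiple of $\sigma_*K(1-1/\Pi)$, it is positive, and
$$\partial_k\log\gamma=\mathbf 1\{k=*\}(1-\sigma_*)-n_k\sigma_k+\frac{m_k\sigma_k}{\Pi-1}.$$
The first and last terms lie in $[0,1]$, which gives the bounds on $\partial_k\log\gamma$.

Now multiply by $u_k$ and sum over $k$. We have $u_*(1-\sigma_*)=1-\sigma_*/2\le1$ and $e^{w_k}/2\le u_k\sigma_k\le e^{w_k}$. The three terms contribute at most $1$, $-\frac12\sum_kn_ke^{w_k}$ and $1$, respectively. ∎

### E.6 Proof of Lemma B.3

Let $\hat w_t=\sum_{t'<t}\Delta s_{t'}v_{t'}$. We argue by induction on $t$, assuming that $e^{|w_{t',k}|}\le B$ for all $t'<t$ and all $k$.

For such $t'$, the points $\hat w_{t'}$, $\hat w_{t'+1}$ and $w_{t'+1}$ lie within $\ell_\infty$ distance $(L+2)\xi\le1$ of $w_{t'}$. In this neighborhood, all first and second partial derivatives of each listed $\psi$ are bounded by $30B^2$. By the mean value theorem,
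$$\big|\psi(\hat w_{t'+1})-\psi(\hat w_{t'})-\Delta s_{t'}\langle\nabla\psi(w_{t'}),v_{t'}\rangle\big|\le30B^2d^2L(L+2)\,\xi\,\Delta s_{t'}.$$
Replacing $\hat w$ by $w$ at the two endpoints costs at most $60B^2d\xi$. The total error is at most $1/S$, so (6) holds for $t_2\le t$.

Taking $\psi=e^{-w_k}$ gives $e^{-w_{t,k}}\le2+L^2s_t\le B$. Taking $\psi=V$ gives $V(w_t)\le d/2+1$. Hence
$$e^{w_{t,k}}\le d+2+2d\log(2+L^2S)\le B,$$
which completes the induction. ∎

### E.7 Proofs of Lemmas B.2 and C.1

**Lemma B.2.** The contribution of a pair $(i,l)$ to $\Phi$ depends only on $w$ and the word $k_i\cdots k_l$. The pairs with $l-i<D$ therefore contribute zero to $b(w)$, identically in $w$. At most $L(L-1)/2$ pairs remain. Each contributes a vector of norm at most $K_{i,i+D}/L$, whose Jacobian has Frobenius norm at most $K_{i,i+D}$. Summing and taking expectations gives the bound. ∎

**Lemma C.1.** A window of length at most $D$ contains at most one marker. The count of a word without markers does not depend on $z$. A word with one marker and $m$ fillers has expected count $2(d-2)^{-m}$ under either label. So the range is at least $D$.

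A regular background has $n_*=1\le n'_*$ and $\bar m\le n_j\le6\bar m<n'_j$. This gives (L1) and (L2), with $\bar n_*=1$ and $\bar n_j=\bar m$.

Finally, condition on the marker positions. The count of a filler $j$ in a window of length $D$ is binomial with mean at least $3\bar m/2$. The counts $n_j$ and $n'_j$ are binomial with means at most $4\bar m$ and at least $8\bar m$, respectively. Chernoff's bound and a union bound over at most $3Ld$ events complete the proof. ∎
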